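\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{rem*}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\scan}{\mathcal{M}_{\rightarrow}}
\newcommand{\rnd}{\mathcal{M}_{\mathrm{RND}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\bar\zeta}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Anomalous exponents for systematic scan on $H$-colourings of the path}
\author{Claude}
\date{Autonomous unpublished manuscript}
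\maketitle

\begin{abstract}
We study single-site Markov chains for sampling $H$-colourings of the $n$-vertex path. For every $\delta>0$ we find a fixed graph $H$ and an $\eps>0$ such that the relaxation time of systematic scan, in any order, is $\Omega(n^{2+\eps})$ and $O(n^{2+\delta})$ scans. Infinitely many different polynomial orders therefore occur, and they accumulate at the diffusive order $n^2$ of proper $3$-colourings. For the same graphs the mixing time is $\Omega(n^{2+\eps})$ and $O(n^{14/5+\delta})$ scans, so it too can lie polynomially far from both $n^2$ and $n^3$. The same results hold for the random update Markov chain. The graphs are Cayley graphs of finite Heisenberg groups.
\end{abstract}

\section{Introduction}

An $H$-colouring of a graph gives every site a \emph{colour}, which is a vertex of a fixed graph $H$, so that adjacent sites receive adjacent colours. Proper colourings, independent sets and Widom--Rowlinson configurations are all of this form. The usual way to generate a random $H$-colouring is to recolour one site at a time. The sites are either chosen at random or visited in a fixed order, and the second method is called \emph{systematic scan}. We ask which rates of convergence these chains can have on the $n$-vertex path. Time is measured in scans, one scan being $n$ updates.

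Dyer, Goldberg and Jerrum~\cite{DGJ} showed that proper colourings of the path mix in $\Theta(\log n)$ scans with four or more colours, and in $\Theta(n^2\log n)$ scans with three. For an arbitrary connected $H$ they proved bounds of $O(n^5)$ scans for systematic scan and $O(n^5)$ updates for random updates, which they did not expect to be tight. Pedersen~\cite{Ped} then showed that $O(\log n)$ scans suffice for every $H$ if one updates blocks whose size depends on $H$. Any slowness is thus caused by the single-site moves. Pedersen's result leaves open what the behaviour of those moves can be.

An $H$-colouring of the path is a walk in $H$, and may be thought of as a polymer. Two time scales are classical for polymers. A free chain relaxes by diffusion in time $n^2$, and this is what happens for $3$-colourings. An entangled chain has to slide along itself, which takes time $n^3$ in de Gennes' theory of reptation~\cite{dG}. The canonical paths of~\cite{DGJ} use this sliding motion. It is natural to guess that every $H$ with a growing relaxation time falls into one of these two classes, or at least into one of finitely many.

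We show that this guess is false. To our knowledge, no $H$ was previously known to have a relaxation time or a mixing time polynomially separated from both $n^2$ and $n^3$ and lying between them. Non-integer exponents have been observed numerically for other constrained one-dimensional dynamics, such as the Motzkin and Fredkin chains~\cite{CFW,SWVF}.

Our examples come from groups. A single-site update moves the walk across a $4$-cycle of $H$. Chandgotia, Gangloff, Hellouin de Menibus and Oprocha~\cite{CGHO} showed that any finitely presented group can be obtained by filling in the $4$-cycles of a graph. Local dynamics on words that preserve their product in a group were introduced by Balasubramanian, Gopalakrishnan, Khudorozhkov and Lake~\cite{BGKL}, who related slow relaxation with fixed ends to the word problem. We use Heisenberg groups, and the ends are free.

In a Heisenberg group a moving polymer sweeps out area, and that area has to be carried along the polymer to its ends. This slows the motion. On the other hand, a piece of the polymer that moves in a circle carries area from one end of the piece to the other. Both effects act at every length scale. We show that the first raises the exponent above $2$, and that in high dimension the second almost undoes it.

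\subsection{Preliminaries and statement of results}

Let $H$ be connected and not bipartite. Let $\Omega$ be the set of $H$-colourings $(X_1,\dots,X_n)$ of the path and let $\pi$ be uniform on $\Omega$. A \emph{heat-bath update} of site $v$ resamples $X_v$ from $\pi$ given the other colours. Its transition matrix $P_v$ is an orthogonal projection on $L^2(\pi)$.

\begin{defn}
For an order $v_1,\dots,v_n$ of the sites, $\scan$ is the Markov chain with transition matrix $P_{v_1}\cdots P_{v_n}$. The random update chain $\rnd$ has transition matrix $n^{-1}\sum_vP_v$.
\end{defn}

The mixing time $\Mix(\M)$ is the least number of steps after which $\M$ is within total variation distance $1/4$ of $\pi$ from every initial state. The relaxation time is $\Rel(\M)=1/(1-\lambda)$, where $\lambda$ is the spectral radius of $\M$ on functions of mean zero. It governs the eventual exponential rate of convergence.

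\begin{defn}
For $h=(x,y)$ and $h'=(x',y')$ in $\R^d\times\R^d$ put $\omega(h,h')=x\cdot y'-x'\cdot y$. The Heisenberg group $G$ is $\R^{2d}\times\R$ with the product
\[
(h,z)(h',z')=\bigl(h+h',\,z+z'+\tfrac12\omega(h,h')\bigr).
\]
Let $S=\{\pm1\}^{2d+1}\subset G$. Fix a prime $Q>2d+4$. The graph $H_d$ has vertex set $\Z_Q^{2d+1}$, with the same product, and joins $g$ to $gs$ for each $s\in S$.
\end{defn}

The inverse of $s$ is $-s$, so $H_d$ is undirected. The elements $s's^{-1}$ with $s,s'\in S$ generate the finite group, so $H_d$ is connected and not bipartite. In the following theorems $c,C,\eps>0$ may depend on $d$ and $\delta$, but not on $n$ or on the order of the scan, and $n$ is sufficiently large.

\begin{thm}\label{thm:rel}
Let $\delta>0$ and let $d$ be sufficiently large. Then for $H=H_d$ and every scan order,
\[
c\,n^{2+\eps}\le\Rel(\scan)\le C\,n^{2+\delta}.
\]
\end{thm}

Let $I(H)$ be the interval between the lower and upper limits of $\log\Rel(\scan)/\log n$. Applying the theorem repeatedly, each time with $\delta$ smaller than the previous $\eps$, gives the following.

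\begin{cor}
There are infinitely many graphs $H$ whose intervals $I(H)$ are pairwise disjoint, lie in $(2,3)$ and converge to $2$.
\end{cor}

\begin{thm}\label{thm:mix}
Let $\delta>0$ and let $d$ be sufficiently large. Then for $H=H_d$ and every scan order,
\[
c\,n^{2+\eps}\le\Mix(\scan)\le C\,n^{14/5+\delta}.
\]
\end{thm}

\begin{thm}\label{thm:rnd}
The bounds of Theorems~\ref{thm:rel} and~\ref{thm:mix} also hold for $\Rel(\rnd)/n$ and $\Mix(\rnd)/n$ respectively.
\end{thm}

\begin{rem*}
We do not prove that $I(H_d)$ is a single point, and we do not expect the exponent $14/5$ to be sharp.
\end{rem*}

The main work is the upper bound in Theorem~\ref{thm:rel}, which occupies Sections~\ref{sec:block} and~\ref{sec:upper}. The lower bound is proved in Section~\ref{sec:lower}, Theorem~\ref{thm:mix} in Section~\ref{sec:mix} and Theorem~\ref{thm:rnd} in Section~\ref{sec:rnd}.

\subsection{Review of proof techniques}

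\subsubsection{Functional inequalities}

Write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|=\|\cdot\|_2$. Put $\Dir(f)=\sum_v\|f-P_vf\|^2$. Let $\tau_n$ and $\alpha_n$ be the least constants such that, for all $f$,
\[
\Var f\le\tau_n\Dir(f)\qquad\text{and}\qquad\Ent(f^2)\le\alpha_n\Dir(f).
\]
Here $\Ent\phi=\E[\phi\log\phi]-\E\phi\log\E\phi$. The next lemma is essentially known. It rests on the detectability lemma in the form given by Anshu, Arad and Vidick~\cite{AAV}, and its second part adapts their proof to entropy. Blanca and Rafid~\cite{BR} prove a related entropy bound for scans.

\begin{lem}\label{lem:scan}
For every order, $\tau_n/2\le\Rel(\scan)\le1+4\tau_n$. Moreover
\[
c\,(\Rel(\scan)-1)\le\Mix(\scan)\le C(1+\alpha_n)\log n .
\]
\end{lem}

\begin{proof}
Updates of non-adjacent sites commute, so the scan depends only on the orientation that the order gives to the path. Moving the first factor to the end preserves the spectrum and turns a source into a sink. Such changes connect all orientations of a path. Hence $\lambda=\|UV\|^2$, where $U$ and $V$ are the products of the odd and of the even projections, acting on functions of mean zero.

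By \cite[Corollary 3]{AAV}, a product of projections $P_v$, each commuting with all but two of the others, has squared norm at most $(1+1/4\tau_n)^{-1}$ on this space. This is the upper bound on $\Rel$. For a unit vector $f$ we have $2-\Dir(f)\le\langle f,(U+V)f\rangle\le1+\|UV\|$. So $1-\lambda\le2/\tau_n$, which is the lower bound.

Testing against an eigenfunction gives $\lambda^{\Mix}\le1/2$, and hence the lower bound on $\Mix$. For the upper bound let $\phi_0$ be a probability density, $\phi_i=P_{v_i}\phi_{i-1}$ and $f_i=\sqrt{\phi_i}$. Relative entropy dominates squared Hellinger distance, so
\begin{equation}\label{eq:hell}
\|f_i-f_{i-1}\|^2\le\Ent\phi_{i-1}-\Ent\phi_i .
\end{equation}
The distance $\|f_i-P_vf_i\|$ from $f_i$ to the $P_v$-invariant functions is zero just after $v$ is updated. A later update of a site not adjacent to $v$ cannot increase it, because $f\mapsto(P_uf^2)^{1/2}$ is a contraction that preserves these functions. An update of a neighbour increases it by at most $\|f_i-f_{i-1}\|$. Therefore
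\[
\Ent\phi_n\le\alpha_n\Dir(f_n)\le4\alpha_n(\Ent\phi_0-\Ent\phi_n).
\]
The initial entropy is $O(n)$, and Pinsker's inequality completes the proof.
\end{proof}

\subsubsection{Words and balanced functions}

An $H_d$-colouring is determined by $X_1$ and its \emph{steps} $X_s^{-1}X_{s+1}=(p_s,q_s,\zeta_s)\in S$. Under $\pi$ these are independent and uniform. We call the signs $p^l_s,q^l_s,\zeta_s$ \emph{spins}. The spins $p^l_s,q^l_s$ are \emph{horizontal}, and those with a given $l\le d$ form \emph{lane} $l$. We omit $l$ when the lane is understood. The pair of steps $i,i+1$ is \emph{bond} $i$.

A product of two elements of $S$ has integer coordinates of modulus at most $d+2$. Two such products therefore agree modulo $Q$ only if they agree in $G$. So updating an interior site resamples the steps of a bond given their product in $G$. Updating an end site resamples the end step.

Swapping $\zeta_i$ and $\zeta_{i+1}$ preserves the product. Swapping $p_i$ and $p_{i+1}$, or $q_i$ and $q_{i+1}$, in one lane lowers its last coordinate by $2\sigma$, where
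\[
\sigma=\tfrac14(p_i-p_{i+1})(q_i+q_{i+1})\qquad\text{or}\qquad\sigma=-\tfrac14(q_i-q_{i+1})(p_i+p_{i+1})
\]
respectively. We call $\sigma\in\{0,\pm1\}$ the \emph{yield} of the swap. The product is restored if $\zeta_i$ is replaced by $\zeta_i+2\sigma$, which is possible when $\sigma\zeta_i\le0$. We call the combined operation a \emph{legal exchange}.

Our upper bound combines the martingale method of Lu and Yau~\cite{LY} with estimates of $H_{-1}$ norms (see~\cite{KL}), in the following form. Consider a word of $N$ independent uniform steps. It has an update at each bond $i<N$, and an update, numbered $N$, that resamples the last step. Let $\Dir_N$ be the corresponding Dirichlet form. A function is \emph{balanced at $i$} if its conditional mean under update $i$ is zero. For a set $I$ of updates let
\[
\cost_I(\Phi)=\inf\Bigl\{\Bigl(\sum_{i\in I}\|\Phi_i\|^2\Bigr)^{1/2}:\ \Phi=\sum_{i\in I}\Phi_i,\ \Phi_i\text{ balanced at }i\Bigr\}.
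\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cost}
\E[\Phi f]^2\le\cost_I(\Phi)^2\,\Dir_N(f).
\end{equation}

For a spin $t$ let $D_tF$ be $F$ minus its average over $t$. We will use the Efron--Stein inequality, which says that averaging $F$ over a set $T$ of spins changes it by at most $(\sum_{t\in T}\|D_tF\|^2)^{1/2}$ in $L^2$. We also use the following standard bound, in which the $e_i$ are distinct spins and the $F_i$ are arbitrary:
\begin{equation}\label{eq:skor}
\Bigl\|\sum_ie_iF_i\Bigr\|\le\sum_i\|D_{e_i}F_i\|+\Bigl(\sum_i\|F_i\|^2+\sum_{i\ne j}\|D_{e_j}F_i\|^2\Bigr)^{1/2}.
\end{equation}
To prove it, subtract $D_{e_i}F_i$ from $F_i$, so that $F_i$ does not depend on $e_i$. Then $\E[e_iF_ie_jF_j]=\E[e_ie_j\,D_{e_j}F_i\,D_{e_i}F_j]$ for $i\ne j$.

\section{Carrying a current across a block}\label{sec:block}

A \emph{current} is a sequence $j=(j_s)_{s\in\Z}$ of functions of the word such that $j_s=0$ unless $1\le s<N$, and $j_s$ is unchanged by swapping $\zeta_s$ and $\zeta_{s+1}$. Its divergence is
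\[
\dv j=\sum_sj_s(\zeta_s-\zeta_{s+1}).
\]
The $s$th term is balanced at $s$. A current of size one along $R$ bonds thus has cost at most $2\sqrt R$. We will reduce this to $O(R^\delta)$ for currents that are not too rough. The \emph{roughness} $[j]$ is the least $M$ such that, for all $s,s',i$,
\[
\|j_s-j_{s'}\|^2\le M^2|s-s'|\qquad\text{and}\qquad\sum_{t\text{ in step }i}\|D_tj_s\|^2\le M^2 .
\]
This section proves that a tent-shaped current can be replaced, at bounded cost, by a much smaller one.

\begin{lem}\label{lem:bypass}
For each $\eps>0$ there are $d_0,r_0,C_\eps$ with the following property for $d\ge d_0$ and $r\ge r_0$. Let $B$ be the block of steps $m-2r,\dots,m+2r$ and let $\Lambda_s=\max(0,1-|s-m|/r)$. There is a current $u$ on the bonds inside $B$, depending only on the steps in $B$, such that $[u]\le\eps r^{-1/2}$ and $\dv(\Lambda-u)$ has cost at most $C_\eps$ on these bonds. The balanced functions achieving this cost depend only on the steps in $B$.
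\end{lem}

In this section $c$ and $C$ are absolute positive constants. Put $K=30$ and $\ell=\lfloor r/A\rfloor$, where $A$ is a large constant and $r\ge A$. Choose consecutive intervals $Z_1,Z_2,Z_3,Z_4\subset B$ of $\ell$ steps each. Until the proof of Lemma~\ref{lem:bypass} we use only $K$ lanes, and $\xi$ denotes their spins in $B$.

We first build closed walks out of horizontal swaps, ignoring the spins $\zeta$. For $a\le b$ write $q[a,b]=\sum_{a\le i<b}(q_i+q_{i+1})/2$, which is an integer, and define $p[a,b]$ likewise. Suppose that $a<b$, $p_a=1$ and $p_b=-1$ in some lane. We transpose these spins by a \emph{forward pass} of swaps at bonds $a,\dots,b-1$ and a \emph{backward pass} at bonds $b-2,\dots,a$. The swaps at bond $i$ lower $p_a+\dots+p_i$ by $2$ altogether, so their total yield is $(q_i+q_{i+1})/2$. The transposition has yield $q[a,b]$. Similarly, transposing $q_a=1$ and $q_b=-1$ has yield $-p[a,b]$.

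A \emph{$p$-move} from $\xi$ is a choice of $(a_l,b_l)\in Z_1\times Z_4$ for each $l\le K$ such that
\[
p^l_{a_l}=1,\qquad p^l_{b_l}=-1,\qquad\sum_lq^l[a_l,b_l]=0 .
\]
It is carried out by performing the $K$ transpositions in the order of the lanes. A \emph{$q$-move} is defined in the same way, with $p$ and $q$ interchanged and with positions $(a'_l,b'_l)\in Z_2\times Z_3$. Neither kind of move affects the conditions for the other. A $p$-move and a $q$-move from $\xi$ therefore span a closed walk: the $p$-move, the $q$-move, the $p$-move reversed and the $q$-move reversed. We call this walk a \emph{square} and give it weight $\ell^{1-4K}$. The \emph{level} $k$ at a point of a square is the total yield so far. It is zero at the corners, and $|k|\le C\ell$ throughout.

We store the level in the spins $\zeta$. Let $\nu=\frac12\sum_{s\in B}\zeta_s$ and $\bz=2\nu/|B|$, and let $b(\nu)$ be the binomial probability of the value $\nu$. Fix a smooth function $\vartheta\ge0$ that equals $1$ near $0$ and vanishes outside $[-1/5,1/5]$. Put
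\[
w_k=\vartheta\Bigl(\frac{\nu-k}{|B|}\Bigr)\frac{b(\nu-k)}{b(\nu)} .
\]
For large $A$ we have $|\bz|\le1/2$ whenever $w_k\ne0$. A quotient with numerator $w_k=0$ is read as zero. For a swap at bond $i$ that leads from $(\xi,k)$ to $(\xi',k+\sigma)$ define
\begin{align*}
\phi&=\1_\xi w_k\frac{1-\sigma\zeta_i}{1-\sigma\bz}-\1_{\xi'}w_{k+\sigma}\frac{1+\sigma\zeta_i}{1+\sigma\bz},\\
g&=\sigma\Bigl(\frac{\1_\xi w_k}{1-\sigma\bz}+\frac{\1_{\xi'}w_{k+\sigma}}{1+\sigma\bz}\Bigr).
\end{align*}
By the formula for the ratio of consecutive binomial coefficients, the value of $w_k/(1-\sigma\bz)$ at $\nu$ equals the value of $w_{k+\sigma}/(1+\sigma\bz)$ at $\nu+\sigma$. Hence $\phi$ changes sign under the legal exchange and vanishes where there is none. So $\phi$ is balanced at $i$. Also
\[
\1_\xi w_k-\1_{\xi'}w_{k+\sigma}=\phi+(\zeta_i-\bz)g .
\]
The left side sums to zero around a square. Let $\Phi_i$ and $g_i$ be the weighted sums of $\phi$ and $g$ over all swaps at bond $i$ in all squares. Numbering the steps of $B$ from $1$, we obtain the exact identity
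\begin{equation}\label{eq:exact}
\sum_i\Phi_i+\dv v=0,\qquad\text{where }\ v_s=\sum_ig_i\Bigl(\1_{s\ge i}-\frac{s}{|B|}\Bigr)\ \text{ for }1\le s<|B| .
\end{equation}
Here $v_s=0$ for other $s$. It is a current, because it depends on the spins $\zeta$ only through $\nu$. Let $g^\circ_i$ be obtained from $g_i$ by replacing every $w_k$ by $1$ and $\bz$ by $0$. We first compute the mean of $v$.

\begin{lem}\label{lem:mean}
We have $\E[\sum_ig_i\mid\zeta]=0$. The numbers $\psi_s=\E\sum_{i\le s}g^\circ_i$ are non-negative and vanish unless bond $s$ lies inside $Z_1\cup\dots\cup Z_4$. Their sum is at least $c\ell$.
\end{lem}

\begin{proof}
Averaging over $\xi$ replaces every $\1_\xi$ by the same constant. A square passes from level $k$ to $k+1$ as often as from $k+1$ to $k$, and these swaps contribute opposite terms. This proves the first claim.

Consider one lane of a square. The $q$-move lowers $q_{a'}$ by $2$ and raises $q_{b'}$ by $2$. So the $p$-move and its reversal have net yield $1$ at bonds $a'-1$ and $a'$, net yield $-1$ at bonds $b'-1$ and $b'$, and none elsewhere. (The contributions cancel at a bond listed twice.) The $q$-move and its reversal have net yield zero at every bond, since they see the same $p$-spins. The net yield at the bonds up to $s$ is therefore non-negative, and its sum over $s$ is $2(b'-a')$.

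Each choice of the $4K$ positions gives a square with probability at least $c/\ell$. Indeed, given the prescribed signs, the two sums that must vanish are independent, and each vanishes with probability at least $c\ell^{-1/2}$. The half-weighted end terms remove any parity obstruction. Summing over the $\ell^{4K}$ choices proves the lemma.
\end{proof}

To control the fluctuations of $v$ we need three auxiliary estimates. Put $\lambda_t=\ell^{-1/2}$ for a horizontal spin $t$ and $\lambda_t=r^{-1/2}$ for a spin $\zeta_s$. Say that $F$ is \emph{$M$-regular} if
\[
\|F\|_6\le M,\qquad\|D_tF\|_6\le M\lambda_t,\qquad\|D_tD_{t'}F\|_6\le M\lambda_t\lambda_{t'} .
\]
The last bound is required only when $t'$ is horizontal and $t$ is either a spin $\zeta_s$ or a horizontal spin at least two steps from $t'$. By the product rule and H\"older's inequality, a product of up to three regular functions satisfies the same bounds in $L^2$, with $C$ times the product of the constants.

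\begin{lem}\label{lem:regular}
The following hold for large $A$. They also hold with the roles of $p$ and $q$, and of the two pairs of intervals, interchanged.
\begin{enumerate}[(i)]
\item Let $\mathcal L$ be a set of at least $15$ lanes. Let $\kappa$ be an integer-valued linear combination of $q$-spins of the other lanes, with coefficients of modulus at most $1$. Fix a sign $\pm$. Let $U$ be $\ell^{1/2-2|\mathcal L|}$ times the number of choices $(a_l,b_l)_{l\in\mathcal L}$ from $Z_1\times Z_4$ with $p^l_{a_l}=-p^l_{b_l}=\pm1$ and $\kappa+\sum_{l\in\mathcal L}q^l[a_l,b_l]=0$. Then $U$ is $C$-regular.
\item Let $Y(\xi)$ be $\ell^{1-2K}$ times the number of $q$-moves from $\xi$ minus the number ending at $\xi$. Then $Y$, composed with any fixed permutation of the horizontal spins, is $C$-regular.
\item Let $k$ be a sum of at most $C\ell$ terms $c_j(p_j)(q_j+q_{j+1})$ with $|c_j|\le1$, in which each spin occurs boundedly often. Then
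\[
W=\frac{w_k}{1-\bz^2}-1\qquad\text{and}\qquad W'=\frac{\sqrt\ell\,\bz\,w_k}{1-\bz^2}
\]
are $CA^{-1/2}$-regular.
\end{enumerate}
\end{lem}

\begin{proof}
For $|\theta|\le\pi$ put $y=1+\sqrt\ell\,|\theta|$ and
\[
m^\pm_l(\theta)=\ell^{-2}\sum_{a\in Z_1,\,b\in Z_4}\1\{p^l_a=-p^l_b=\pm1\}\,e^{\mathrm i\theta q^l[a,b]} .
\]
Then $|m^\pm_l|\le1$. Applying $j\le2$ differences $D_t$ in distinct spins gives a function of modulus at most $C(|\theta|+1/\ell)^j\le Cy^j\ell^{-j/2}$.

The double sum is a product of a sum over $a$ and a sum over $b$. For $b<b'$ we have $\E e^{\mathrm i\theta q[b,b']}=\cos^2(\theta/2)\cos^{b'-b-1}\theta$. Hence
\[
\E|m^\pm_l|^2\le\frac1\ell\Bigl(1+\frac{2\cos^2(\theta/2)}{1-|\cos\theta|}\Bigr)\le\frac{C}{\ell\theta^2},
\]
and so $\|m^\pm_l\|_6\le Cy^{-1/3}$. Now
\[
U=\frac{\sqrt\ell}{2\pi}\int_{-\pi}^\pi e^{\mathrm i\theta\kappa}\prod_{l\in\mathcal L}m^\pm_l(\theta)\,d\theta .
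\]
The factors are independent, and $j\le2$ differences affect at most two of them. At least twelve unaffected factors $m_l^\pm$ remain, so the differenced integrand has $L^6$ norm at most $Cy^{2-4}\ell^{-j/2}$. Since $\sqrt\ell\int y^{-2}d\theta\le2$, this proves (i).

For (ii) define $m_l^\pm$ for $q$-moves. Then $Y=\frac{\ell}{2\pi}\int(\prod_lm^+_l-\prod_lm^-_l)\,d\theta$. Telescope the difference, so that each term contains one factor
\[
\sqrt\ell\,(m_l^+-m_l^-)=\ell^{-3/2}\sum_{a',b'}\tfrac12(q^l_{a'}-q^l_{b'})\,e^{\mathrm i\theta p^l[a',b']} .
\]
This is linear in $q$ given $p$. By Khintchine's inequality its $j$th differences have $L^6$ norm at most $Cy^j\ell^{-j/2}$, for $0\le j\le2$. We conclude as in (i). The bounds hold for all pairs of distinct spins, so they survive a permutation.

For (iii) extend $\log b$ to real arguments by the Gamma function. It is even, and its second derivative is at most $C/r$ in modulus for $|\nu|\le|B|/3$. Regard $W$ and $W'$ as functions of $\hat k=k/\sqrt\ell$ and $\hat\nu=\nu/\sqrt r$. These functions, their first derivatives and their second derivatives involving $\hat k$ are then bounded in modulus by
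\[
CA^{-1/2}(1+|\hat k|+|\hat\nu|)^C\exp\bigl(CA^{-1/2}(\hat k^2+\hat\nu^2)\bigr).
\]
Both $\hat k$ and $\hat\nu$ have Gaussian tails with absolute constants, since $k$ is linear in $q$ given $p$. Changing one spin changes $k$ or $\nu$ by at most $C$, and $D_tD_{t'}k=0$ for the pairs under consideration. The mean value theorem now gives (iii).
\end{proof}

\begin{lem}\label{lem:fluct}
For an interval $J$ of bonds put $\gamma=\sum_{i\in J}g_i$ and $\gamma^\circ=\sum_{i\in J}g_i^\circ$. For large $A$, every bond $i$ and every spin $t$,
\begin{gather*}
\|\Phi_i\|\le C\ell^{-1/2},\qquad\|\gamma\|\le C\min(1,|J|/\ell)^{1/2},\qquad\|D_t\gamma\|\le C\lambda_t,\\
\|\gamma-\gamma^\circ\|\le CA^{-1/2},\qquad\|D_t(\gamma-\gamma^\circ)\|\le CA^{-1/2}\lambda_t .
\end{gather*}
\end{lem}

\begin{proof}
We may assume $|J|\le4\ell$. We treat the sides of the squares that are $p$-moves; for the others interchange $p$ and $q$. A $p$-move from $\xi^0$ is traversed forwards in one square for each $q$-move from $\xi^0$. It is traversed backwards in one square for each $q$-move ending at $\xi^0$. Reversing a swap changes the signs of $\phi$ and $g$. The swaps of this $p$-move therefore have total weight $\ell^{-2K}Y(\xi^0)$.

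We evaluate $\Phi_i$ and $g_i$ at a given $\xi$. There are boundedly many cases, according to the lane $l$ being transposed, the pass, and whether $\xi$ precedes or follows the swap. Let $\mathcal L$ consist of the lanes after $l$ if $l\le15$, and of the lanes before $l$ otherwise. Fix the positions $(a,b)$ in the lanes outside $\mathcal L$. We will average over them at the end. For a bond $i$ visited by the pass we observe the following.
\begin{enumerate}[(a)]
\item $Y(\xi^0)$ is $Y$ applied to a fixed permutation of $\xi$. The permutation does not depend on the positions in $\mathcal L$, since completed transpositions do not change $Y$.
\item The level is the yield of the earlier lanes plus the yield so far in lane $l$. If $l>15$, replace the former by minus the total yield of lane $l$ and the later lanes, to which it is equal. The yield so far in lane $l$ is
\[
\tfrac14\sum_j(1-p_j)(q_j+q_{j+1})\qquad\text{or}\qquad q[a,b]-\tfrac14\sum_j(1+p_j)(q_j+q_{j+1})
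\]
in the forward and backward pass respectively. Here $j$ runs over the bonds between $a$ and the travelling spin. So the level has the form required in Lemma~\ref{lem:regular}(iii), and does not involve the positions in $\mathcal L$.
\item Summing over the positions in $\mathcal L$ therefore produces a factor $U$ as in Lemma~\ref{lem:regular}(i).
\item The remaining conditions for a $p$-move prescribe $p$-spins only at steps $i$ and $i+1$ and at the fixed positions. Let $\chi_i$ be their indicator.
\end{enumerate}
Let $\sigma$ be the yield of the swap from $\xi$ at bond $i$ in lane $l$. Up to sign, the contributions to $\Phi_i$ and to $g_i$ are
\[
\ell^{-1/2}\chi_i\,UY\,w_k\frac{1-\sigma\zeta_i}{1-\sigma\bz}\qquad\text{and}\qquad\ell^{-1/2}\chi_i\,UY\bigl(\sigma+\sigma W+\ell^{-1/2}\sigma^2W'\bigr).
\]
The bound on $\Phi_i$ follows at once. In the second expression, the first summand is the contribution to $g_i^\circ$. Let $F_i$ be one of $UY$, $UYW$ and $UYW'$. It satisfies the bounds of $M$-regularity in $L^2$, with $M=C$ in the first case and $M=CA^{-1/2}$ in the other two.

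The first two summands lead to sums $\ell^{-1/2}\sum_ie_i\chi_i'F_i$. Here $e_i=q_i$ for all $i$ or $e_i=q_{i+1}$ for all $i$, and $\chi'_i=\chi_i(p_i-p_{i+1})/4$ involves no $q$-spins. By \eqref{eq:skor} such a sum has norm at most $CM(|J|/\ell)^{1/2}$.

Now apply $D_t$. Suppose first that $t$ is not a horizontal spin at a fixed position. If $t$ is horizontal, set aside the terms with $i$ within distance three of it, which contribute at most $CM\ell^{-1/2}$. To the other terms apply \eqref{eq:skor} with $D_tF_i$ in place of $F_i$. The result is at most $CM\lambda_t$. A given horizontal spin is at a fixed position for a fraction at most $C/\ell$ of the choices, and for these the bound $CM$ suffices.

The third summand leads to $\ell^{-1}\sum_i\sigma^2\chi_iF_i$. The triangle inequality gives the same two bounds for it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bypass}]
For each $a$ in the support of $\Lambda$ carry out the construction with $Z_1$ starting at step $a+1$, and call the resulting current $v^a$. Index the numbers $\psi_s$ relative to $a$. Let $\Sigma\ge c\ell$ be their sum and put
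\[
v=\Sigma^{-1}\sum_a\Lambda_av^a .
\]
The coefficients add up to at most $CA$. By \eqref{eq:exact} and Lemma~\ref{lem:fluct}, $\dv v$ has cost at most $CA$ and $[v]\le CA^{3/2}r^{-1/2}$.

By Lemmas~\ref{lem:mean} and~\ref{lem:fluct} we have $\E[v^a_s\mid\zeta]=\psi_{s-a}+\eta_{s-a}$. Here $\eta_i$ is a function of $\nu$ that vanishes unless $0<i<4\ell$, and satisfies $\|\eta_i\|\le CA^{-1/2}$ and $\|D_t\eta_i\|\le CA^{-1/2}r^{-1/2}$. Thus
\[
\E[v_s\mid\zeta]-\Lambda_s=\Sigma^{-1}\sum_i\psi_i(\Lambda_{s-i}-\Lambda_s)+\Sigma^{-1}\sum_i\eta_i\Lambda_{s-i}.
\]
The first term is deterministic, has modulus at most $C/A$ and has Lipschitz constant at most $2/r$. Its roughness is therefore at most $CA^{-1/2}r^{-1/2}$. The bounds on $\eta_i$ give the same estimate for the second term. Choose $A$ so that the two together have roughness at most $\frac12\eps r^{-1/2}$.

Finally, repeat the construction in $\lfloor d/K\rfloor$ disjoint groups of lanes and let $\bar v$ be the average of the results. They are independent and identically distributed given $\zeta$, and each horizontal spin affects only one of them. Hence
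\[
\bigl[\bar v-\E[v\mid\zeta]\bigr]\le CA^{3/2}\lfloor d/K\rfloor^{-1/2}r^{-1/2},
\]
which is at most $\frac12\eps r^{-1/2}$ for large $d$. Take $u=\Lambda-\bar v$.
\end{proof}

\section{An upper bound on the relaxation time}\label{sec:upper}

We now apply Lemma~\ref{lem:bypass} at every scale. Let $\beta(R)$ be the supremum of $\cost_I(\dv j)$ over all $N$, all intervals $I$ of at most $R$ bonds, and all currents $j$ that vanish outside $I$ and have $[j]\le R^{-1/2}$. Such a current has $\|j_s\|\le1$, so $\beta(R)\le2\sqrt R$.

\begin{lem}\label{lem:beta}
For every $\delta>0$ and all sufficiently large $d$ we have $\beta(R)=O(R^\delta)$.
\end{lem}

\begin{proof}
In this proof $C$ is absolute; in particular it does not depend on $d$. Let $L$ be a large constant and apply Lemma~\ref{lem:bypass} with $\eps=L^{-1/2}$. Let $R\ge Lr_0$, $r=\lfloor R/L\rfloor$ and $M=R^{-1/2}$, and take $I$ and $j$ as in the definition of $\beta(R)$.

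For $m\in r\Z$ let $B_m$, $\Lambda^m$ and $u^m$ be the block, tent and current centred at $m$. The tents sum to $1$. If all the bonds inside $B_m$ belong to $I$, let $c_m$ be the conditional expectation of $j_m$ given the steps outside $B_m$. Otherwise put $c_m=0$. In both cases
\begin{equation}\label{eq:cm}
\|c_m\|\le1,\qquad\|c_m-j_s\|\le CM\sqrt r\quad\text{for }|s-m|\le2r .
\end{equation}
In the first case this follows from the Efron--Stein inequality. In the second it holds because $j$ vanishes at some bond inside $B_m$. Define
\[
j'=j-\sum_mc_m\Lambda^m+\sum_mc_mu^m .
\]
Since $c_m$ does not depend on the steps in $B_m$, this is a current on $I$. For the same reason $c_m\dv(\Lambda^m-u^m)$ has cost at most $C_\eps$. So $\dv j-\dv j'$ has cost at most $CLC_\eps$.

We claim that
\begin{equation}\label{eq:jprime}
\|j'_s\|\le CM\sqrt r\qquad\text{and}\qquad[j']\le CM .
\end{equation}
Each bond lies in boundedly many blocks, $c_m$ is independent of $u^m$, and $\|u^m_s\|\le C\eps\le CM\sqrt r$. With \eqref{eq:cm} this gives the first bound. By \eqref{eq:cm} again, the increment of $\sum_mc_m\Lambda^m$ over a distance $h\le r$ has norm at most $CMh/\sqrt r\le CM\sqrt h$. Conditional expectation does not increase $\|D_t\cdot\|$. Finally, independence gives $[c_mu^m]\le C(\eps r^{-1/2}+\eps M)\le CM$. These facts bound $[j']$, the increments over distances greater than $r$ being covered by the first bound.

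Now write $j'=\sum_m\Lambda^mj'$. There are at most $CL$ non-zero pieces. Each is supported on an interval of at most $2r$ bonds in $I$, and has roughness at most $CM$ by \eqref{eq:jprime}. Its divergence therefore has cost at most $CM\sqrt r\,\beta(2r)$ on that interval. Each bond lies in at most two of the intervals, so the squares of the costs add, up to a factor $2$. Since $LM^2r\le1$ we obtain
\[
\beta(R)\le CLC_\eps+C\,\beta(2\lfloor R/L\rfloor).
\]
Choose $L$ so that $C(2/L)^\delta\le1/2$. The lemma follows by induction on $R$.
\end{proof}

From now on constants may depend on $d$ and $\delta$.

\begin{lem}\label{lem:first}
Let $d$ be as in Lemma~\ref{lem:beta}. Every non-constant product $\chi$ of spins of the first step has cost at most $CN^{1/2+\delta}$ on $\{1,\dots,N\}$.
\end{lem}

\begin{proof}
Suppose that $\chi=\chi'\zeta_1$, with $\chi'$ a product of horizontal spins. Then $\chi=\sum_{i<N}\chi'(\zeta_i-\zeta_{i+1})+\chi'\zeta_N$ has cost at most $2\sqrt N$.

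Otherwise we may assume by symmetry that $\chi=\chi'p_1$, where $p$ belongs to some lane and $\chi'$ is a product of other horizontal spins. Let $\sigma_i$ be the yield of swapping $p_i$ and $p_{i+1}$. Put $j_s=\sum_{i\le s}(p_i-p_{i+1})\sigma_i$ for $1\le s<N$. Then
\[
p_1=\sum_{i<N}(p_i-p_{i+1})(1-\sigma_i\zeta_i)+p_N+j_{N-1}\zeta_N+\dv j .
\]
After multiplication by $\chi'$, the first three terms consist of balanced functions and have total cost at most $C\sqrt N$. The term of $\dv j$ at bond $1$ has bounded cost. At the other bonds, multiplication by $\chi'$ preserves balance and norms.

The sum $j_s$ is linear in $q$ given $p$, and each spin changes it by a bounded amount. So $j$ has bounded roughness apart from its jump at the right end, and $\|j_s\|\le C\sqrt N$. Cut it with piecewise linear functions adapted to the distance from that end. This expresses $j$ on the bonds $2,\dots,N-1$ as a sum of currents, one for each power of two $R\le4N$. The current for $R$ is supported on at most $R$ consecutive bonds and has roughness at most $C\sqrt{N/R}$. Their total cost is at most $C\sqrt N\sum_R\beta(R)\le CN^{1/2+\delta}$.
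\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rel}]
Reveal $X_1$ and then the steps from left to right, and let $f_0,\dots,f_{n-1}$ be the conditional expectations of $f$. Given $X_1$ and the steps before step $s$, the remaining steps form a word whose updates are among those of the path. Expand $f_s-f_{s-1}$ in products of the spins of step $s$. Lemma~\ref{lem:first} and \eqref{eq:cost} give
\[
\|f_s-f_{s-1}\|^2\le Cn^{1+2\delta}\Dir(f).
\]

It remains to bound $\Var f_0$. An update of site $1$ can change $X_1=g$ with first step $s$ into $X_1=gss'^{-1}$ with first step $s'$, leaving the other steps alone. Hence the mean square of $f_0(g)-f_0(gss'^{-1})$ is at most $C(\Dir(f)+\|f_1-f_0\|^2)$. The elements $ss'^{-1}$ generate a fixed finite group, so the same bound holds for $\Var f_0$.

Summing gives $\tau_n\le Cn^{2+2\delta}$. As $\delta$ is arbitrary, the result follows from Lemma~\ref{lem:scan}.
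\end{proof}

\section{A lower bound on the relaxation time}\label{sec:lower}

In this section $d\ge1$ is arbitrary. The centre of mass of a long piece of the polymer moves slowly, and using it as a test function gives $\tau_n\ge cn^2$. We define a corrected centre which gains a constant factor at each scale.

Put $|(h,z)|_G=\max(|h|,|z|^{1/2})$. This is subadditive, is invariant under inversion, and has convex balls. The dilation $\Delta_a(h,z)=(ah,a^2z)$ is an automorphism of $G$. The \emph{velocity} of a curve $(h,z)$ is $(\dot h,\dot z-\frac12\omega(h,\dot h))$. It is unchanged by left multiplication. Let $J$ be the orthogonal matrix with $\omega(h,h')=\langle Jh,h'\rangle$.

Let $\eta>0$ be small and let $L$ be large and even. Given $g_1,\dots,g_L\in G$, let $\bar g$, $g^-$ and $g^+$ be the coordinatewise means of all of them, of the first half and of the second half. Write $(u,Z)=(g^-)^{-1}g^+$ and define
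\[
\Psi(g_1,\dots,g_L)=\bar g\cdot(o,0),\qquad o=-\eta\,\frac{Ju\,\arctan Z}{1+|u|^2}.
\]
Left multiplication is an affine map, so $\Psi$ commutes with it. Also $|o|\le1$, and $o/\eta$ has bounded first and second derivatives in $(u,Z)$.

Suppose that $g_i=(h_i,z_i)$ moves with velocity $(a,b)$ while the others are at rest. Let $s_i=-1$ in the first half and $s_i=1$ in the second. Let $h^*$ be the mean of the $h_m$ over the half not containing $i$. Then
\[
\dot u=2s_ia/L,\qquad\dot Z=s_i\bigl(2b+\omega(h_i-h^*,a)\bigr)/L .
\]
Put $\Theta=1+\max_m|g_m|_G$. The velocity $(a',b')$ of $\Psi$ satisfies
\begin{equation}\label{eq:vel}
a'=\frac{a+\eta M_ia+\eta\,b\,m_i}{L},\qquad|b'|\le\frac{C\Theta(|a|+|b|)}{L}.
\end{equation}
Here $m_i$ is a bounded vector. The matrix $M_i$ has norm at most $C\Theta$, and changes by at most $C\Theta^2$ times the largest change in a coordinate of the $g_m$. Averaging over $i$ cancels the terms coming from $\dot u$ and leaves
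\begin{equation}\label{eq:gain}
\frac1L\sum_i\langle a,M_ia\rangle=-\frac{\omega(u,a)^2}{(1+|u|^2)(1+Z^2)} .
\end{equation}

Lift the colouring to a walk $X_1,\dots,X_n$ in $G$ with the same steps. A block of \emph{rank} $t$ consists of $L^t$ consecutive sites, and is the union of $L$ \emph{children} of rank $t-1$. The \emph{centre} of a single site $v$ is $X_v$. A block of rank $t$ whose children have centres $Y_1,\dots,Y_L$ has centre
\[
\Delta_s\Psi(\Delta_{1/s}Y_1,\dots,\Delta_{1/s}Y_L),\qquad s=L^{t/2}.
\]
Its \emph{radius} $\rho$ is the maximum of $L^{-t/2}|X_v^{-1}X_{v'}|_G$, where $v$ is its first site and $v'$ ranges over the block and the following site. Applying Azuma's inequality to $h$, and then to $z$ stopped when $h$ becomes large, gives $\Pr(\rho>x)\le Ce^{-cx^2}$ uniformly in $t$ and $L$. By convexity and induction on $t$, the centre is within $(\rho+C)L^{t/2}$ of $X_v$. This remains true if one site is displaced by a bounded amount before the centres are computed.

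Fix an element $e$ of the finite set $SS$ and a number $\theta\in[0,1]$. Displace one site $v$ to $X_v\cdot(\theta e)$ and let $\theta$ increase at unit speed. That site then has velocity $e$. For a block of rank $t$ containing $v$, let $(a,b)$ be the velocity of its centre after dilation by $L^{-t/2}$, and put
\[
V=\bigl(|a|^2+b^2/\sqrt L\bigr)\bigl(1+e^\rho/L\bigr).
\]
In the last factor $e^\rho$ denotes the exponential of the radius.

\begin{lem}\label{lem:drift}
There are $\eta$, $L$ and $\kappa<1$ with the following property. Fix the steps of a block and the site $v$ in it, and let $V$ be as above. Make this block the $i$th child of a parent, where $i$ is uniform and the other steps of the parent are random. Then the corresponding quantity $V'$ for the parent satisfies $\E V'\le\kappa L^{-3}V$.
\end{lem}

\begin{proof}
Constants in this proof do not depend on $L$ or $\eta$. Translate the first site of the parent to the identity and use the scale of the parent. The centre of the given child then has velocity $(a/\sqrt L,b/L)$. For comparison, replace that child by an independent random one with no displaced site, and mark the resulting quantities with a tilde. By subadditivity, both $\Theta$ and the radius of the parent are at most $C\tilde\Theta_0+\rho/\sqrt L$, where $\tilde\Theta_0$ is one plus the radius of the comparison parent.

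If $\rho>L^{1/4}$, then \eqref{eq:vel} gives
\[
\E V'\le C(1+\rho)^2e^{\rho/\sqrt L}(|a|^2+b^2).
\]
For large $L$ this is at most $L^{-4}V$, since $V\ge L^{-3/2}e^\rho(|a|^2+b^2)$.

Suppose that $\rho\le L^{1/4}$. The replacement changes each coordinate of each child's centre by at most $C\tilde\Theta_0(\rho+\tilde\rho+1)/\sqrt L$, where $\tilde\rho$ is the radius of the new child. Hence $\E\|M_i-\tilde M_i\|\le CL^{-1/4}$.

The law of the comparison parent does not depend on $i$, so we may average \eqref{eq:gain} over it. Up to an error of order $L^{-1/2}$ in $L^2$, the vector $\tilde u$ is a weighted sum of the horizontal steps. Its covariance matrix tends to one third of the identity as $L\to\infty$. Khintchine's inequality therefore gives $\E|\omega(\tilde u,a)|\ge c|a|$. The denominator in \eqref{eq:gain} has bounded mean, so by the Cauchy--Schwarz inequality
\[
\E\langle a,\tilde M_ia\rangle\le-c|a|^2 .
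\]
It follows from \eqref{eq:vel} that
\[
L^3\,\E|a'|^2\le(1-2c\eta+C\eta^2+CL^{-1/4})|a|^2+C|a||b|/\sqrt L+Cb^2/L .
\]
The other terms of $L^3\E V'$ total at most $CL^{-1/2}(|a|^2+b^2/L)$, because the radius of the parent has bounded exponential moments. Altogether
\[
L^3\,\E V'\le(1-2c\eta+C\eta^2+CL^{-1/4})\bigl(|a|^2+b^2/\sqrt L\bigr).
\]
Choose $\eta$ small and then $L$ large.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rel}]
Let $T$ be the largest integer with $3L^T<n$, and take three consecutive blocks of rank $T$. Let $f$ be $L^{-T/2}$ times the difference between the first coordinates of the centres of the third and first blocks. This is a function of the steps. The steps of the middle block enter only through their sum, which is independent of the rest. Hence $\Var f\ge1$.

An update of site $v$ replaces the lifted position $X_v$ by $X_ve$ for some $e\in SS$, and fixes the other lifted positions. The resulting change in $f$ is the integral over $\theta\in[0,1]$ of its derivative along the displacement above. At rank zero $V$ is bounded. Applying Lemma~\ref{lem:drift} $T$ times shows that the mean square of this derivative, averaged over $v$ in the first or third block, is at most $C(\kappa L^{-3})^T$. Therefore
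\[
\Dir(f)\le CL^T(\kappa L^{-3})^T\qquad\text{and}\qquad\tau_n\ge c\,L^{2T}\kappa^{-T}\ge c\,n^{2+\eps},
\]
where $\eps=\log(1/\kappa)/\log L$. Lemma~\ref{lem:scan} completes the proof.
\end{proof}

\section{The mixing time of systematic scan}\label{sec:mix}

Deducing a mixing time from $\tau_n$ alone would lose a factor of $n$. We recover enough of it by showing that all but a small part of the entropy is dissipated locally.

We use two published results. Yau~\cite{Yau} proved that for the uniform distribution on sequences of $m$ signs with a given sum,
\begin{equation}\label{eq:yau}
\Ent(f^2)\le Cm^2\sum_{i<m}\|f\circ\theta_i-f\|^2,
\end{equation}
where $\theta_i$ swaps the signs at $i$ and $i+1$. The same bound then holds for the variance. Rothaus' inequality~\cite{Rot} states that $\Ent(f^2)\le\Ent((f-\E f)^2)+2\Var f$.

\begin{lem}\label{lem:ls}
For $3\le m<n$ we have $\alpha_n\le C\bigl(m^4n^2+\tau_n(n/m)\log n\bigr)$.
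\end{lem}

\begin{proof}
A spin $\zeta_s$ can be flipped by swapping it to the last step, flipping it there and swapping it back. So $\|D_{\zeta_s}f\|^2\le Cn\Dir(f)$. A horizontal swap $\theta_i$ that leaves $\zeta$ alone consists of a legal exchange and at most two flips of $\zeta_i$. So also $\|f\circ\theta_i-f\|^2\le Cn\Dir(f)$.

Divide the steps into blocks whose lengths are between $m$ and $2m$, and consider a block $B$ of length $m'$. Its horizontal spins form $2d$ rows. Let $\bar f$ be the conditional mean of $f$ given $X_1$, the steps outside $B$ and the $2d$ row sums in $B$. By \eqref{eq:yau} and tensorisation, $\|f-\bar f\|^2\le Cm^3n\Dir(f)$. Let $\mu$ be the mean of the spins in one row. We claim that
\begin{equation}\label{eq:slope}
\E[\mu^2f^2]\le C\|f\|^2/m+Cm^4n\Dir(f).
\end{equation}

Take a random colouring $X$. Replace its last step by the inverse of the previous one. The pair $(s,s^{-1})$ so formed can be moved one place to the left by the single update $(s',s,s^{-1})\mapsto(s',s'^{-1},s')$. Move it until it occupies the last two steps of $B$, and call the result $X'$. Each intermediate colouring determines $X$ apart from its last two steps, and each update is used at most once. Hence the law of $X'$ has bounded density, and $\E(f(X)-f(X'))^2\le Cn\Dir(f)$.

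Next resample the steps of $B$ given its row sums, obtaining $X''$. These sums are distributed as sums of $m'-2$ independent signs. So the density of $X''$ with respect to $\pi$ is the product over the rows of $(1-\mu^2)m'/(m'-1)$. For any one row it is thus at most $(1+C/m)(1-\mu^2)$. Since $\bar f(X')=\bar f(X'')$ and both densities are bounded, $\E(f(X)-f(X''))^2\le Cm^3n\Dir(f)$. Therefore
\[
\|f\|^2\le(1+1/m)\,\E f(X'')^2+Cm^4n\Dir(f)\le(1+C/m)\,\E[(1-\mu^2)f^2]+Cm^4n\Dir(f),
\]
which proves \eqref{eq:slope}.

Now tensorise the entropy over $X_1$, the spins $\zeta_s$ and the rows of the blocks. The first two contribute at most $C\|f\|^2+Cn^2\Dir(f)$. For a row, split the entropy by conditioning on its sum. The conditional part is at most $Cm^3n\Dir(f)$ by \eqref{eq:yau}. Each value of the sum has probability at least $e^{-m'\mu^2}/(m'+1)$, so the other part is at most $\E[f^2(m'\mu^2+\log(m'+1))]$. Using \eqref{eq:slope} and summing over the $O(n/m)$ rows gives
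\[
\Ent(f^2)\le Cm^4n^2\Dir(f)+C(n/m)(\log n)\|f\|^2 .
\]
Apply this to $f-\E f$ and use Rothaus' inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
The lower bound follows from Theorem~\ref{thm:rel} and Lemma~\ref{lem:scan}. For the upper bound take $d$ so large that $\tau_n\le Cn^{2+\delta/2}$, and put $m=\lceil n^{1/5}\rceil$ in Lemma~\ref{lem:ls}. Then $\alpha_n\le Cn^{14/5+\delta/2}\log n$, and Lemma~\ref{lem:scan} gives the result.
\end{proof}

\section{The random update Markov chain}\label{sec:rnd}

The bounds on $\tau_n$ and $\alpha_n$ apply directly to random updates.

\begin{proof}[Proof of Theorem~\ref{thm:rnd}]
The transition matrix $P$ of $\rnd$ is positive semidefinite, so $\Rel(\rnd)=n\tau_n$. This gives the bounds on the relaxation time and, as in Lemma~\ref{lem:scan}, the lower bound on the mixing time.

Let $\phi$ be a density. The function $\sqrt{P_v\phi}$ is $P_v$-invariant, so its distance from $\sqrt\phi$ is at least $\|\sqrt\phi-P_v\sqrt\phi\|$. By convexity and \eqref{eq:hell},
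\[
\Ent(P\phi)\le\frac1n\sum_v\Ent(P_v\phi)\le\Ent\phi-\frac1n\Dir(\sqrt\phi)\le\Bigl(1-\frac1{n\alpha_n}\Bigr)\Ent\phi .
\]
Pinsker's inequality gives $\Mix(\rnd)\le Cn\alpha_n\log n$, and the bound on $\alpha_n$ from Section~\ref{sec:mix} completes the proof.
\end{proof}

\end{document}
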